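# The Cost of Look-Ahead in Twisted Sequential Monte Carlo: Matching Bounds for a Class of Black-Box Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Twisted Sequential Monte Carlo conditions reference dynamics on a trajectory-level reward $r$, but its usual guarantees do not charge for obtaining the twist. We determine the total cost when $r$ can only be evaluated on complete trajectories of $T$ frames. We assume that the conditional mean of $\log r$ has light-tailed increments of variance $O(\sigma^2/T)$, and that it equals the optimal log-twist up to a time-dependent offset and a bounded error. For $\sigma^2$ between an absolute constant and $T$, estimating the normalizing constant to relative error $\varepsilon\le 1/10$ takes $\Theta(\sigma^6/\varepsilon^2)$ reward evaluations in the worst case. Sampling to total variation $1/20$ takes $\Theta(\sigma^6)$. The lower bounds hold for every adaptive algorithm, even with known dynamics. Nested SMC attains them when its twist is the geometric mean of rollout rewards, whereas the arithmetic mean can give exponentially large variance.

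## 1. Introduction

Conditional generation of molecular trajectories asks for samples from

$$Q(x_{1:T})=\frac1Z\,Q^{\rm ref}(x_{1:T}\mid x_0)\,r(x_{1:T}),$$

where $Q^{\rm ref}$ is a Markov path measure that can be simulated and $r>0$ is a reward supplied at inference time. Jiang (2026) addresses this problem with nested twisted SMC, using twists that are computed from rollouts or learned from reference trajectories. That paper analyzes the variance in terms of the numbers of outer and inner particles. Both ways of obtaining a twist also consume reward evaluations. We ask how far the *total* cost can be reduced.

Write

$$\psi_t^*(x_{0:t})=\mathbb E^{\rm ref}[r\mid x_{0:t}],\qquad V_t(x_{0:t})=\mathbb E^{\rm ref}[\log r\mid x_{0:t}]$$

for the optimal twist and the mean log-reward. For $1\le\sigma^2\le T$, let $\mathcal C(T,\sigma)$ consist of the pairs $(Q^{\rm ref},r)$ that satisfy, at every time and every prefix,

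$$\mathbb E^{\rm ref}\big[e^{\lambda(V_t-V_{t-1})}\mid x_{0:t-1}\big]\le e^{\lambda^2\sigma^2/T}\quad\text{for }|\lambda|\le2,\tag{A1}$$

$$c_t\le\log\psi_t^*-V_t\le c_t+1\quad\text{for some unknown numbers }c_t.\tag{A2}$$

Condition (A1) spreads the fluctuations of $\log r$ over the frames. Condition (A2) says that $e^{V_t}$ would be a good twist if it were available. It holds whenever the increments of $V_t$ are independent of the past, as for linear Langevin dynamics with a log-reward linear in the path. Plain importance sampling can have relative variance $e^{\Omega(\sigma^2)}$ on this class.

For $\sigma$ above an absolute constant, we show that the worst-case cost of estimating $Z$ over $\mathcal C(T,\sigma)$ is of order $\sigma^6/\varepsilon^2$ evaluations. When each frame has an effect of order one, so that $\sigma^2=T$, the cost is cubic in the horizon. Sections 4 and 5 show that changing how rollouts are averaged brings Jiang's sampler down to this cost. Section 6, our main result, shows that no algorithm improves on it by more than a constant factor.

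## 2. Related Work

Nested SMC is due to Naesseth et al. (2015), and look-ahead by pilot rollouts is reviewed by Lin et al. (2013). Cérou et al. (2011) bound the relative variance of SMC linearly in the horizon. Golowich et al. (2026a) give guarantees under average-case twist errors. Our Lemma 1 is a variant of these results for nested sampling with random twists.

Our hard rewards are branching random walks observed at their leaves. Addario-Berry & Maillard (2020, Section 4) consider this access model for Gaussian trees. They estimate an internal value by averaging over descendant leaves, which gives a search algorithm with $T^{2+o(1)}$ queries. Our twist is the exponential of such an average. Ho & Maillard (2022) sample the Gibbs measure of a branching random walk with access to internal values.

Lemma 2 is related to the entropic central limit theorem of Artstein et al. (2004), which controls one fixed weighted sum through the fourth powers of its coefficients. We need many sums, chosen adaptively. Lemma 3 uses standard electrical-network calculations (Lyons & Peres, 2016).

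**Supplied twists vs. computed twists.** Given an oracle for a twist accurate to a constant factor, $\tilde O(T^2)$ queries suffice for sampling over a fixed alphabet. Golowich et al. (2026b) review such algorithms and prove an $\Omega(T^2/\log^2T)$ lower bound. Without useful guidance, Zhu & Lu (2026) prove exponential lower bounds. In our setting a good twist can be estimated, but the estimation is charged for. We know of no earlier matching bounds in this setting.

## 3. SMC Ingredients

We use Algorithm 1 of Jiang (2026), with resampling at checkpoints $0=t_0<\dots<t_J=T$. The twist $\hat\psi>0$ may be random. Each evaluation uses fresh randomness, and its value is stored with the particle. At time $T$ we set $\hat\psi=r$.

**Algorithm 1** (Nested SMC with stored twists). Start $K$ particles at $x_0$, with stored values $\hat\psi^k=1$, and set $\hat Z=1$. For $j=1,\dots,J$:

1. Extend each particle $x^k$ to time $t_j$ independently $M$ times under $Q^{\rm ref}$. Compute a twist value $v^{km}$ for each extension $x^{km}$.
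2. Set $w^k=\frac1M\sum_m v^{km}/\hat\psi^k$ and $\hat Z\leftarrow\hat Z\cdot\frac1K\sum_kw^k$.
3. Replace $(x^k,\hat\psi^k)$ by $(x^{km},v^{km})$, choosing $m$ with probability proportional to $v^{km}$.
4. Resample $K$ particles multinomially with weights $w^k$.

Return $\hat Z$ and a uniformly chosen final particle $X$.

**Lemma 1** (Variance with random twists). *Put $\rho=\hat\psi/\psi^*$. Suppose $C_1,C_2\ge1$ are such that, for all $j\ge1$,*

$$\mathbb E^{\rm ref}[(\psi^*_{t_j})^2\mid x_{0:t_{j-1}}]\le C_1(\psi^*_{t_{j-1}})^2,\qquad \mathbb E[\rho(x)]\,\mathbb E[1/\rho(x')]\le C_2,$$

*where $x,x'$ range over prefixes ending at $t_j$. Then $\mathbb E\hat Z=Z$, and for $K>C_2$,*

$$\mathrm{TV}(\mathrm{Law}(X),Q)^2\le\mathrm{Var}(\hat Z/Z)\le\left(\frac{1+C_1C_2^2/K}{1-C_2/K}\right)^J-1.$$

The proof is in Appendix A.1. The hypothesis involves $1/\rho$, so an unbiased twist need not be a good one.

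## 4. Take 1: look-ahead by averaging rewards

The twist in Jiang (2026, Appendix B.2.2) averages $r$ over $n$ rollouts. We consider it with exact rollouts from $Q^{\rm ref}$, which makes it unbiased for $\psi^*$.

**Proposition 1** (Exponential variance). *Let $T\ge2$, let the frames be independent uniform signs, and let $\log r=\sum_tx_t$. This instance lies in $\mathcal C(T,\sqrt T)$. With the arithmetic-mean twist and a checkpoint at every frame, for all $K\ge2$ and $M,n\ge1$,*

$$K\,\mathrm{Var}(\hat Z/Z)\ge\tfrac12\exp\Big((T-1)\log\cosh1-\sqrt{2(T-1)\log n}\Big)-1.$$

Bounded relative variance therefore requires $K$ or $n$ to be exponential in $T$. The proof is in Appendix A.2.

## 5. Take 2: look-ahead by averaging log-rewards

Place checkpoints every $\lfloor T/\sigma^2\rfloor$ frames and at $T$, so that $J\le3\sigma^2$. From each prefix draw $n=\lceil\sigma^2\rceil$ independent reference rollouts, and use

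$$\hat\psi(x_{0:t})=\Big(\prod_{l=1}^n r\big(x_{1:t},x^{(l)}_{t+1:T}\big)\Big)^{1/n}.\tag{1}$$

This can underestimate $\psi_t^*$ by an exponential factor. Under (A2), that factor is nearly the same for all prefixes, so it has little effect on resampling.

**Theorem 1** (Upper bound). *There is an absolute constant $C$ such that, on every instance of $\mathcal C(T,\sigma)$, Algorithm 1 with twist (1), any $M\ge1$ and $K\ge C\sigma^2$ satisfies $\mathbb E\hat Z=Z$ and*

$$\mathrm{TV}(\mathrm{Law}(X),Q)^2\le\mathrm{Var}(\hat Z/Z)\le C\sigma^2/K.$$

*It makes at most $6KM\sigma^4$ reward evaluations and generates at most $6KM\sigma^4T$ frames.*

The proof is in Appendix A.3. With $M$ fixed and $K$ a large multiple of $\sigma^2/\varepsilon^2$, Chebyshev's inequality gives relative error at most $\varepsilon$ with probability $3/4$. The cost is $O(\sigma^6/\varepsilon^2)$ evaluations and $O(T\sigma^6/\varepsilon^2)$ frames.

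If $V_t$ were supplied, the same proof would need only $O(T\sigma^2/\varepsilon^2)$ frames. One might hope to recover part of the factor $\sigma^4$ by sharing rollouts across times, or by learning a twist once and reusing it.

## 6. Take 3: arbitrary look-ahead

We now allow any randomized algorithm that evaluates $r$ at adaptively chosen complete trajectories. It knows $Q^{\rm ref}$ and has unlimited computation. Let $N$ bound its number of evaluations, and let $L$ bound the number of distinct nonempty prefixes of the evaluated trajectories. One can always take $L=NT$. An algorithm that builds its trajectories by extending existing prefixes must generate a frame for each distinct prefix.

**Theorem 2** (Lower bound). *There are absolute constants $c,\sigma_0>0$ such that the following holds for $\sigma_0^2\le\sigma^2\le T$.*

*(a) Let $0<\varepsilon\le1/10$. If an algorithm achieves $\mathbb P(|\hat Z/Z-1|\le\varepsilon)\ge3/4$ on every instance of $\mathcal C(T,\sigma)$, then*

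$$N\ge c\,\sigma^6/\varepsilon^2,\qquad L\ge c\,T\sigma^6/\varepsilon^2.$$

*(b) If its output law is within total variation $1/20$ of $Q$ on every instance, then $N\ge c\,\sigma^6$ and $L\ge c\,T\sigma^6$.*

*Both statements hold even if the frames are promised to be independent and uniform on a sufficiently large finite set.*

The theorem covers all three methods of Jiang (2026) and its controlled proposals, once evaluations used in training are counted. The factor $\sigma^6$ multiplies $\varepsilon^{-2}$, so in the worst case the cost of learning a twist does not amortize as the accuracy increases.

**The construction.** Let the frames be independent and uniform on $\{1,\dots,B\}$, with $B$ even. Put $\nu=\sigma^2/T$ and $H=\lfloor T/2\rfloor$. The prefixes form a tree. Give each nonempty prefix $e=x_{1:t}$, of depth $|e|=t$, a hidden variable $\xi_e$ and a known scale $\beta_e$, and set

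$$\log r(x_{1:T})=\sum_{t=1}^T\beta_{x_{1:t}}\xi_{x_{1:t}},\qquad
\beta_e=\begin{cases}1/2&2\le t\le H,\ x_t\le\nu B,\\ \sqrt\nu/2&t>H,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Under one hypothesis the $\xi_e$ are independent standard Gaussians. Under the other, some variables in the first half are slightly skewed, with the same mean and variance. Skewness of order $\varepsilon/\sigma^2$ changes $\log Z$ by order $\varepsilon$. The second half masks the first with noise.

Each reward evaluation is a linear measurement of $\xi$. The next lemma bounds what any adaptive sequence of such measurements reveals about the skewness. For $0\le\delta\le1/100$ define

$$s(z)=2e^{1/2}\sin z-e^2\sin2z,\qquad f=1+\delta s.$$

Then $1/2\le f\le3/2$. Since $s$ is odd, $f$ is a probability density with respect to $\mathcal N(0,1)$.

**Lemma 2** (Adaptive linear measurements). *Let $\xi$ be a finite standard Gaussian vector under $\mathbb P_0$. For a set $S$ of coordinates, let $d\mathbb P_\delta/d\mathbb P_0=\prod_{e\in S}f(\xi_e)$. A deterministic algorithm observes a bounded number of inner products $\langle a_i,\xi\rangle$, choosing the $a_i$ adaptively. Let $\mathcal D$ be its transcript, let $\Pi$ be the orthogonal projection onto the span of the $a_i$, and put $p_e=\Pi_{ee}$. Then*

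$$\mathrm{KL}\big(\mathbb P_\delta^{\mathcal D}\,\|\,\mathbb P_0^{\mathcal D}\big)\le10^5\,\delta^2\;\mathbb E_\delta\sum_{e\in S}p_e^2.$$

The $p_e$ sum to the rank of $\Pi$, which can equal $N$. On the first half of the tree, their squares have a much smaller sum.

**Lemma 3** (Measurements on the tree). *For the reward (2) and any set of evaluated trajectories with at most $L$ distinct nonempty prefixes,*

$$\sum_{|e|\le H}p_e^2\le\frac{4L}{T\sigma^2}.$$

With $\delta\asymp\varepsilon/\sigma^2$, the two lemmas bound the divergence by $O(\varepsilon^2L/(T\sigma^6))$. Appendix A.4 proves both lemmas and checks that the rewards belong to the class.

**Remark** (The role of (A2)). Condition (A1) alone permits exponential cost, by a hidden-path example like that of Zhu & Lu (2026). Take uniform binary frames and $\log r=\sqrt2\,(\ell-T/2)_+$, where $\ell$ is the length of the prefix shared with a uniformly random hidden path. The increments of $V_t$ are symmetric and bounded by $\sqrt2$, so (A1) holds with $\sigma^2=T$. Also $Z\ge(e^{1/\sqrt2}/2)^T\to\infty$. Yet with probability at least $1-N2^{-T/2}$, all $N$ answers agree with the reward $r\equiv1$.

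## 7. Conclusion

Under (A1) and (A2), and for $\sigma_0^2\le\sigma^2\le T$, nested SMC with geometric-mean twists is optimal up to constants among all algorithms that treat the reward as a black box. The lower bound is a worst-case statement, proved with irregular history-dependent rewards and unoptimized constants. Explicit endpoint rewards, such as those in Jiang's experiments, may be much cheaper. A better rate has to use such additional structure, since exact knowledge of the dynamics does not suffice.

## A. Proof Details

### A.1. Proofs for Section 3

*Proof of Lemma 1.* Let $\hat Z_j$ be the estimate after stage $j$. At that point give particle $k$ the mass

$$a_k=\frac{\hat Z_j\,\psi^*_{t_j}(x^k)}{K\hat\psi^k},$$

and put $\Gamma_j=\sum_ka_k$ and $U_j=\sum_ka_k^2$. Then $\Gamma_0=Z$, $U_0=Z^2/K$ and $\Gamma_J=\hat Z$.

Consider stage $j$, with $a_k$ denoting the incoming masses. Define

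$$y_{km}=\frac{a_k\,\psi^*_{t_j}(x^{km})}{M\psi^*_{t_{j-1}}(x^k)},\qquad\rho_{km}=\frac{v^{km}}{\psi^*_{t_j}(x^{km})},\qquad\omega_k=\sum_my_{km}\rho_{km}.$$

Then $\omega_k=\hat Z_{j-1}w^k/K$, so $\hat Z_j=\sum_k\omega_k$. Given the extensions, the ratio of any two of the $\rho_{km}$ has mean at most $C_2$.

**Inner selection.** Index $m$ is selected with probability $y_{km}\rho_{km}/\omega_k$. Let $\rho_k$ be the selected ratio and put $b_k=\omega_k/\rho_k$. Averaged over the selection, $b_k$ has mean $\sum_my_{km}$ and second moment $(\sum_my_{km}\rho_{km})(\sum_my_{km}/\rho_{km})$.

Now average over the twists and then over the extensions. Given the past, the $b_k$ are independent, with means $a_k$ and second moments at most $C_1C_2a_k^2$. Hence

$$\mathbb E\Big(\sum_kb_k\Big)^2\le\mathbb E\Gamma_{j-1}^2+C_1C_2\,\mathbb EU_{j-1}.\tag{3}$$

**Outer resampling.** The new masses are conditionally independent. Each equals $\hat Z_j/(K\rho_k)$ with probability $\omega_k/\hat Z_j$. Their sum has conditional mean $\sum_kb_k$, so $\Gamma_j$ is a martingale and

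$$\mathbb E\Gamma_j^2=\Big(1-\frac1K\Big)\mathbb E\Big(\sum_kb_k\Big)^2+\mathbb EU_j.\tag{4}$$

The conditional mean of $U_j$ is $K^{-1}\hat Z_j\sum_k\omega_k/\rho_k^2$. Averaging over the inner selections gives

$$\mathbb EU_j=\frac1K\,\mathbb E\Big[\Big(\sum_{k,m}y_{km}\rho_{km}\Big)\Big(\sum_{k,m}\frac{y_{km}}{\rho_{km}}\Big)\Big]\le\frac{C_2}K\,\mathbb E\Big(\sum_{k,m}y_{km}\Big)^2\le\frac{C_2}K\,\mathbb E\Gamma_j^2.\tag{5}$$

The last step is Jensen's inequality, since $\sum y_{km}$ is the mean of $\Gamma_j$ given the past and the extensions. The resulting bound on $\mathbb EU_j$ also holds for $j=0$. Combining (3)–(5),

$$(1-C_2/K)\,\mathbb E\Gamma_j^2\le(1+C_1C_2^2/K)\,\mathbb E\Gamma_{j-1}^2,$$

which proves the variance bound.

Finally, fix a set $F$ of trajectories. The process $\psi_t^*\,Q(F\mid x_{0:t})$ is a martingale under $Q^{\rm ref}$. The same first-moment calculations therefore show that $\sum_ka_kQ(F\mid x^k)$ is a martingale. Thus $\mathbb E[\hat Z\mathbf 1_{X\in F}]=ZQ(F)$, and

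$$|\mathbb P(X\in F)-Q(F)|\le\mathbb E|\hat Z/Z-1|\le\mathrm{Var}(\hat Z/Z)^{1/2}.\qquad\square$$

### A.2. Proofs for Section 4

*Proof of Proposition 1.* Here $V_t=\sum_{i\le t}x_i$ and $\psi_t^*=e^{V_t}(\cosh1)^{T-t}$, so (A1) and (A2) hold.

The martingale property, (4) and the equality in (5) do not use the hypotheses of Lemma 1. At stage 1, the $y_{km}$ are independent with mean $Z/(KM)$. The $\rho_{km}$ are independent of them and of each other, with the law of

$$\rho=\frac{1}{n(\cosh1)^{T-1}}\sum_{l=1}^ne^{Y_l},$$

where each $Y_l$ is a sum of $T-1$ independent signs. Since $\mathbb E\rho=1$ and $KM\ge2$, the off-diagonal terms in (5) give $\mathbb EU_1\ge Z^2\,\mathbb E[1/\rho]/(2K)$. By (4),

$$\mathrm{Var}(\hat Z/Z)\ge\mathrm{Var}(\Gamma_1/Z)\ge\frac{\mathbb E[1/\rho]/2-1}K.$$

To finish, use $\mathbb E[1/\rho]\ge e^{-\mathbb E\log\rho}$ and the sub-Gaussian bound $\mathbb E\max_lY_l\le\sqrt{2(T-1)\log n}$. $\square$

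### A.3. Proofs for Section 5

*Proof of Theorem 1.* Let $\Delta=V_{t_j}-V_{t_{j-1}}$. Conditionally on $x_{0:t_{j-1}}$, iterating (A1) gives $\mathbb Ee^{2\Delta}\le e^4$, and Jensen's inequality gives $\mathbb Ee^\Delta\ge1$. By (A2),

$$\frac{\mathbb E(\psi^*_{t_j})^2}{(\mathbb E\psi^*_{t_j})^2}\le e^2\,\frac{\mathbb Ee^{2\Delta}}{(\mathbb Ee^\Delta)^2}\le e^6.$$

For a fixed prefix, $\zeta=\log\hat\psi-V_t$ is the average of $n$ independent copies of $V_T-V_t$. Applying (A1) with $\lambda=\pm1/n$ gives $\mathbb Ee^{\pm\zeta}\le e^{\sigma^2/n}\le e$. By (A2), $\mathbb E\rho\le e^{1-c_t}$ and $\mathbb E[1/\rho]\le e^{2+c_t}$.

Lemma 1 therefore applies with $C_1=e^6$, $C_2=e^3$ and $J\le3\sigma^2$. Its bound is $O(\sigma^2/K)$ once $K/\sigma^2$ exceeds an absolute constant. There are at most $KMJn\le6KM\sigma^4$ evaluations, each needing at most $T$ new frames. $\square$

### A.4. Proofs for Section 6

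We use the Gaussian logarithmic Sobolev inequality (Gross, 1975). For $\gamma=\mathcal N(0,1)$ and a smooth positive probability density $g$ with respect to $\gamma$, it states that

$$\int g\log g\,d\gamma\le\frac12\int(g'/g)^2g\,d\gamma.\tag{6}$$

*Proof of Lemma 2.* Let $W=\prod_{e\in S}f(\xi_e)$ and $h=\mathbb E_\delta[\nabla\log W\mid\mathcal D]$.

**Step 1: the divergence is at most $\frac12\mathbb E_\delta\|h\|^2$.** Let $\mathcal D_i$ be the transcript of the first $i$ measurements. Apply Gram–Schmidt to the $a_i$ to obtain vectors $u_i$, with $u_i=0$ for a redundant measurement and after the algorithm halts. Each $u_i$ is determined by $\mathcal D_{i-1}$. Given $\mathcal D_{i-1}$, the next answer is equivalent to $z_i=\langle u_i,\xi\rangle$.

By induction, under $\mathbb P_0$ and given $\mathcal D_i$, the vector $\xi$ is $\sum_{l\le i}z_lu_l$ plus a standard Gaussian on the orthogonal complement of $u_1,\dots,u_i$. In particular, if $u_i\neq0$, then $z_i$ is standard Gaussian given $\mathcal D_{i-1}$.

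Put $W_i=\mathbb E_0[W\mid\mathcal D_i]$. Under $\mathbb P_\delta$, the conditional density of $z_i$ with respect to $\gamma$ is $W_i/W_{i-1}$. Since $W$ and $\nabla W$ are bounded, we may differentiate under the expectation:

$$\partial_{z_i}\log W_i=\frac{\mathbb E_0[\langle u_i,\nabla W\rangle\mid\mathcal D_i]}{W_i}=\mathbb E_\delta[\langle u_i,h\rangle\mid\mathcal D_i].$$

The chain rule for divergence, (6), Jensen's inequality and Bessel's inequality now give

$$\mathrm{KL}\big(\mathbb P_\delta^{\mathcal D}\,\|\,\mathbb P_0^{\mathcal D}\big)\le\frac12\,\mathbb E_\delta\sum_i\langle u_i,h\rangle^2\le\frac12\,\mathbb E_\delta\|h\|^2.\tag{7}$$

**Step 2: reduction to Gaussian coordinates.** We have $h_e=0$ for $e\notin S$. Fix $e\in S$, and let $\mathbb P'$ be $\mathbb P_\delta$ with coordinate $e$ made standard Gaussian. Then $d\mathbb P_\delta/d\mathbb P'=f(\xi_e)\in[1/2,3/2]$, and Bayes' formula gives

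$$|h_e|=\frac{|\mathbb E'[f'(\xi_e)\mid\mathcal D]|}{\mathbb E'[f(\xi_e)\mid\mathcal D]}\le2\delta\,\big|\mathbb E'[s'(\xi_e)\mid\mathcal D]\big|.\tag{8}$$

Every other coordinate can be written as a variable $\eta$ plus independent $\mathcal N(0,1/2)$ noise. For a Gaussian coordinate take $\eta\sim\mathcal N(0,1/2)$. For a perturbed one, multiply that density of $\eta$ by the positive function

$$1+\delta\,(2e\sin2\eta-e^4\sin4\eta).$$

To check this, note that in the Gaussian case $\eta$ given the sum $z$ is $\mathcal N(z/2,1/4)$. The displayed function then has conditional mean $f(z)$.

Condition on all these variables $\eta$. Under $\mathbb P'$, the vector $\xi$ is now Gaussian with diagonal covariance $\Sigma$, equal to $1$ at $e$ and $1/2$ elsewhere. Given also $\mathcal D_i$, we have $\xi_e\sim\mathcal N(\mu_i,1-q_i)$, where

$$q_i=\max_{0\ne a\in\mathrm{span}(a_1,\dots,a_i)}\frac{a_e^2}{a^\top\Sigma a},\qquad\mu_0=q_0=0.$$

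Write $\mu,q$ for the final values. The same maximum with $\Sigma=I$ is $p_e$, so $q\le2p_e$.

**Step 3: the first-order term vanishes.** The number $q_i$ is determined by $\mathcal D_{i-1}$, and $\mu_i-\mu_{i-1}$ is conditionally $\mathcal N(0,q_i-q_{i-1})$. Hence $\mu_i^4-6\mu_i^2q_i+3q_i^2$ is a martingale, which gives $\mathbb E'\mu^4\le6\,\mathbb E'[\mu^2q]$. By Cauchy–Schwarz, $\|\mu^2\|_2\le6\|q\|_2$, with norms taken under $\mathbb P'$.

Direct Gaussian integration gives

$$\mathbb E'[s'(\xi_e)\mid\eta,\mathcal D]=2e^{q/2}\cos\mu-2e^{2q}\cos2\mu.$$

Use $q\le1$ and $|e^x\cos y-1|\le e^x-1+y^2/2$ for $x\ge0$. The right side is then at most $15q+5\mu^2$ in absolute value, so its $L^2$ norm is at most $45\|q\|_2\le90\|p_e\|_2$. By (8), Jensen's inequality and the bounds on $f$,

$$\mathbb E_\delta h_e^2\le\tfrac32\,(180\,\delta)^2\,\mathbb E'p_e^2\le10^5\delta^2\,\mathbb E_\delta p_e^2.$$

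Summing over $e\in S$ in (7) completes the proof. $\square$

*Proof of Lemma 3.* Restrict to the tree of prefixes of the evaluated trajectories, since $p_e=0$ elsewhere. Call $\theta$ a *flow* if, at each non-leaf vertex $e$, the value $\theta_e$ is the sum of the values at its children. The span of the measurement vectors consists of the vectors $(\beta_e\theta_e)_e$ with $\theta$ a flow.

Define the conductance $C_e$ by

$$\frac1{C_e}=\min\Big\{\sum_{e'\succeq e}\beta_{e'}^2\theta_{e'}^2:\ \theta\text{ a flow},\ \theta_e=1\Big\},$$

where the sum runs over $e$ and its descendants. The minimum is positive because the leaves have positive scales. The variational formula for $p_e$ gives $p_e\le\beta_e^2C_e$.

Let $D_e$ be the sum of the conductances of the children of $e$. Optimizing how the flow is split among them gives $1/C_e=\beta_e^2+1/D_e$. Therefore

$$D_e-C_e=\beta_e^2C_eD_e\ge\beta_e^2C_e^2.$$

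Since $\beta_e^2\le1/4$, we get $p_e^2\le(D_e-C_e)/4$. This telescopes over depths:

$$\sum_{|e|\le H}p_e^2\le\frac14\sum_{|e|=H+1}C_e.$$

For $|e|=H+1$, let $L_e$ be the size of the subtree rooted at $e$. A flow with $\theta_e=1$ sums to one on each of its $T-H$ levels. Cauchy–Schwarz gives $\sum_{e'\succeq e}\theta_{e'}^2\ge(T-H)^2/L_e$, so $C_e\le4L_e/(\nu(T-H)^2)$. The claim follows from $\sum L_e\le L$, $T-H\ge T/2$ and $\nu T=\sigma^2$. $\square$

*Proof of Theorem 2.* Take $\sigma_0^2=5000$, and for part (b) set $\varepsilon=1/10$. Use the reward (2), with perturbed set

$$S=\{x_{1:t}:2\le t\le H,\ x_1\le B/2\}.$$

All limits below are as $B\to\infty$, with the other parameters fixed.

**Step 1: choice of $\delta$.** Let $G\sim\mathcal N(0,1)$. Since $s$ is odd and $\mathbb E[Gs(G)]=\mathbb Es'(G)=0$, a perturbed coordinate has mean zero and its absolute value has the law of $|G|$. Moreover,

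$$\mathbb E[e^{G/2}f(G)]=e^{1/8}\big(1+\delta(2\sin\tfrac12-\sin1)\big),\qquad2\sin\tfrac12-\sin1>\tfrac1{10}.$$

Write $\Delta_e=\beta_e\xi_e$. At depths $2,\dots,H$, the expected average of $e^{\Delta}$ over an unperturbed set of siblings tends to $1-\nu+\nu e^{1/8}$. The perturbation multiplies this limit by $1+\alpha\delta$, where $\alpha\ge\nu/10$ does not depend on $\delta$. Choose $\delta$ so that

$$(1+\alpha\delta)^{H-1}=1+10\varepsilon.$$

Bernoulli's inequality and $H-1\ge T/5$ give $\delta\le500\varepsilon/\sigma^2\le1/100$.

**Step 2: the rewards lie in the class.** At each internal vertex, consider the averages over its $B$ children of

$$\Delta,\qquad e^\Delta,\qquad|\Delta|^ie^{2|\Delta|}\quad(i=0,1,2).$$

The summands are independent and have bounded moments of every order. Each average therefore has $4T$-th central moment $O(B^{-2T})$, and is within $B^{-1/4}$ of its mean except with probability $O(B^{-T})$. There are at most $2B^{T-1}$ internal vertices. Under either hypothesis, all these estimates thus hold together with probability $1-o(1)$. We work on this event.

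Uniformly over prefixes, $V_t=\sum_{i\le t}\Delta_{x_{1:i}}+o(1)$. So $Y=V_t-V_{t-1}$ equals $\Delta_{x_{1:t}}+o(1)$, and it has conditional mean exactly zero under $Q^{\rm ref}$. For $|\lambda|\le2$, conditionally on any prefix,

$$\mathbb E^{\rm ref}e^{\lambda Y}\le1+\frac{\lambda^2}2\,\mathbb E^{\rm ref}[Y^2e^{2|Y|}]\le1+\lambda^2\Big(\frac\nu8\,\mathbb E[G^2e^{|G|}]+o(1)\Big).$$

Since $\mathbb E[G^2e^{|G|}]\le4\sqrt e<8$, condition (A1) holds for large $B$.

Backward induction with the averages of $e^\Delta$ shows that, under $\mathbb P_0$, the difference $\log\psi_t^*-V_t$ is a function of $t$ up to $o(1)$. Under $\mathbb P_\delta$ and for $t\ge1$, it has the additional term

$$\mathbf 1\{x_1\le B/2\}\,(H-t)_+\log(1+\alpha\delta)\in[0,\log2].$$

There is only one prefix at $t=0$, and $\log2<1$. Hence (A2) holds for large $B$ under both hypotheses.

**Step 3: a correct algorithm separates the hypotheses.** The same induction shows that, for a constant $Z_0>0$, we have $Z\to Z_0$ under $\mathbb P_0$ and $Z\to(1+5\varepsilon)Z_0$ under $\mathbb P_\delta$.

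In part (a), note that $1+\varepsilon<1+2\varepsilon<(1+5\varepsilon)(1-\varepsilon)$. The event $\{\hat Z>(1+2\varepsilon)Z_0\}$ therefore has probability at most $1/4+o(1)$ under $\mathbb P_0$ and at least $3/4-o(1)$ under $\mathbb P_\delta$.

In part (b), $Q(x_1\le B/2)$ tends to $1/2$ under $\mathbb P_0$ and to $2/3$ under $\mathbb P_\delta$. The probabilities that the output has $x_1\le B/2$ therefore differ by at least $1/6-2/20-o(1)$.

In both cases, for large $B$ the two output laws are at total variation distance at least $1/20$. By Pinsker's inequality, their divergence is at least $1/200$.

**Step 4: the cost of separation.** On rewards outside the class, halt the algorithm before it exceeds its budget. Fix its internal randomness, including any simulation of the known dynamics. Lemmas 2 and 3 bound the divergence of the transcripts by

$$10^5\Big(\frac{500\varepsilon}{\sigma^2}\Big)^2\frac{4L}{T\sigma^2}=10^{11}\,\frac{\varepsilon^2L}{T\sigma^6}.$$

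By data processing and convexity, the same bound holds for the output laws of the randomized algorithm. Comparison with Step 3 gives $L\ge10^{-14}\,T\sigma^6/\varepsilon^2$. Taking $L=NT$ gives the bound on $N$. $\square$
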